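# Stability of All Stationary Points of Linear Student's t Kalman Smoothers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Student's t Kalman smoothers minimize a nonconvex objective, and the Gauss–Newton method used to compute them is only guaranteed to approach stationary points. We ask whether such a point can lose the track. For observable time-invariant linear systems, we give conditions under which the error of *every* stationary point, for *every* horizon, is dominated by one finite stationary random sequence. The dynamics may be unstable and the degrees of freedom are arbitrary. Stationary ergodic noise needs a finite mean where it is modeled by Student's t, and a finite variance where it is modeled as Gaussian. This suffices for the T-Trend smoother. For the T-Robust and Double T smoothers we also assume that the process noise is i.i.d. and centered, and that no ratio of distinct nonzero eigenvalues of the process matrix is a root of unity. The bound covers the output of the reweighted iteration from any starting point, for a sufficiently small fixed stopping tolerance.

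The Student's t penalty lies on the boundary of this phenomenon. On a scalar unstable system, every penalty whose influence function is $o(1/r)$ has divergent local minimizers for some integrable measurement noise. Bounded penalties have them for Gaussian noise, and Student's t has them for Cauchy noise. For bounded deterministic disturbances we obtain a stability threshold that is sharp for the planar random walk model.

## 1. Introduction

The Kalman smoother is stable: for an observable system, its error does not grow with the length of the record. Robust smoothers put this property at risk. A redescending penalty discounts measurements that lie far from the estimate. An estimate that has drifted away may therefore treat all later data as outliers and never return.

Aravkin, Burke and Pillonetto [1] developed smoothers that apply the Student's t penalty to measurement residuals (T-Robust), to process residuals (T-Trend), to both (Double T), or to selected subvectors. They proved that cluster points of their Gauss–Newton method are stationary, and noted that these need not be global minimizers. Their linear experiments were nevertheless started from the zero sequence, and they worked even under heavy contamination. Their theory does not relate a stationary point to the true state.

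Later guarantees concern other estimators or other regimes. Stability proofs for optimization-based state estimators rely on global minimization [11], or on improving the cost of an auxiliary observer that is already stable [14]. The theory of the maximum a posteriori path in [4, 17] uses convexity assumptions. Chen, Koehler, Moitra and Yau [3] handle outliers of arbitrary size at random times, using a sum-of-squares program and assuming power-bounded dynamics. Reimann and Reich [13] bound the covariance recursion of a reweighted filter, assuming that the innovations have bounded second moments.

The closest results on stationary points come from regression. Loh [6] controls those near the true parameter. Mei, Bai and Montanari [7] control those in a fixed ball when the sample size is large compared with the dimension, and Montanari and Saeed [9] study when nonconvex empirical risk landscapes become trivial. In smoothing, every measurement brings a new unknown, the state need not stay in a ball, and spurious local minima do occur. The question is how bad they can be. To our knowledge, no horizon-uniform error bound for all stationary points was available.

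We prove such a bound for time-invariant linear models, under the observability and noise conditions of Theorem 3.3. Our starting point is the orthogonality relation of weighted least squares. If $r$ denotes the residuals at a stationary point, $\xi$ the true noise and $\psi$ the influence function, then
$$\sum\langle\psi(r),\,r-\xi\rangle=0 .$$
For Student's t with $s$ degrees of freedom, $\psi(r)\to0$ but $\langle\psi(r),r\rangle\to s$. A rejected residual thus contributes a fixed positive amount to this sum, however large it is, and the noise must offset that amount. We localize the identity to a stretch of time on which the error is large, and show that the noise cannot offset it for long.

The limit of $\langle\psi(r),r\rangle$ also governs the existence of M-estimates of location and scatter [5]. Slowly growing penalties are known to give the best breakdown point for global minimizers in regression [8]. Here the logarithm plays a different role: it marks the slowest growth that rules out divergent local minimizers for all integrable noise.

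Section 2 describes the penalties. Section 3 sets up the smoothing problem and states the main theorem, and Section 4 specializes it to the smoothers of [1]. Section 5 contains the proof and its consequences for the algorithm. Section 6 gives examples of divergence, and Section 7 discusses the scope of the results.

## 2. Penalties and Their Tail Index

We write $|\cdot|$ for the Euclidean norm, the induced matrix norm, and the size of a finite set. A *penalty* is a function $\rho$ on a Euclidean space with $\rho(0)=0$ and gradient $\psi(r)=\omega(|r|)\,r$, where $\omega:[0,\infty)\to(0,\infty)$ is continuous. It is *quadratic* if $\omega\equiv1$, and *redescending* if $\psi(r)\to0$ as $|r|\to\infty$. We use only these two kinds. Define
$$\gamma=\liminf_{|r|\to\infty}\langle\psi(r),r\rangle,\qquad W(t)=\sup_{r,\ |\xi|\le t}\langle\psi(r),\xi-r\rangle\ \ge 0 .$$
We call $\gamma$ the *tail index*. A quadratic penalty has $\gamma=\infty$ and $W(t)=t^2/4$. A redescending penalty has $W(t)\le t\sup|\psi|$.

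The Student's t penalty of [1] is
$$\rho(r)=\frac s2\ln\Big(1+\frac{|r|^2}{s}\Big),\qquad \psi(r)=\frac{s\,r}{s+|r|^2}. \tag{2.1}$$
It has $\gamma=s$ and $W(t)\le\min\{t^2/4,\ \sqrt s\,t/2\}$. The exact negative log density is, up to an additive constant, a positive multiple of (2.1), so it also has a positive tail index. Bounded penalties have $\gamma=0$.

The definitions give two inequalities. First,
$$\langle\psi(r),r-\xi\rangle\ge-W(|\xi|)\qquad\text{for all } r,\xi. \tag{2.2}$$
Second, for every $g<\gamma$ and $B\ge0$ there is an $R$ such that
$$\langle\psi(r),r-\xi\rangle\ge g\qquad\text{whenever } |r|>R,\ |\xi|\le B. \tag{2.3}$$

## 3. Smoothing Framework

Consider the model
$$x_k=Ax_{k-1}+w_k,\qquad z_k=Cx_k+v_k,\qquad k=1,2,\dots, \tag{3.1}$$
with $x_k\in\mathbb R^n$, $z_k\in\mathbb R^m$ and $x_0$ known. The coordinates of $\mathbb R^n$ are partitioned into *process blocks*, and those of $\mathbb R^m$ into blocks called *sensors*. Block $i$ has a penalty $\rho_i$, with associated $\psi_i,\omega_i,\gamma_i,W_i$. The rows of $C$ belonging to sensor $i$ form the matrix $C^i$.

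Constant positive definite scale matrices for the blocks are absorbed by a change of coordinates. They need not match the true noise.

For a candidate sequence $y=(y_1,\dots,y_N)$, with $y_0=x_0$, put
$$p_k=y_k-Ay_{k-1},\qquad q_k=z_k-Cy_k,\qquad r_k=(p_k,q_k),\qquad \xi_k=(w_k,v_k).$$
A superscript $i$ selects a block. The smoothing objective is
$$K(y)=\sum_{k=1}^N\sum_i\rho_i(r_k^i). \tag{3.2}$$

An algorithm that stops at a positive tolerance does not return an exact stationary point. We therefore allow the weights to be wrong by a bounded factor.

**Definition 3.1.** Let $\Theta\ge1$. A sequence $y$ is *$\Theta$-stationary* if there are numbers $\theta_k^i\in[1/\Theta,\Theta]$, equal to $1$ on quadratic blocks, such that the vectors $(\lambda_k,\mu_k)=(\theta_k^i\psi_i(r_k^i))_i\in\mathbb R^n\times\mathbb R^m$ satisfy
$$\lambda_k-A^{\mathsf T}\lambda_{k+1}-C^{\mathsf T}\mu_k=0\quad(1\le k\le N),\qquad \lambda_{N+1}=0. \tag{3.3}$$

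For $\Theta=1$ this is the equation $\nabla K(y)=0$.

**Assumption 3.2.** There is a stationary ergodic sequence of bounds $\beta_k=(\beta^i_k)_i$, $k\in\mathbb Z$, with $|\xi_k^i|\le\beta_k^i$. On redescending blocks $\mathbb E\beta_0^i<\infty$, and on quadratic blocks $\mathbb E(\beta_0^i)^2<\infty$.

This assumption restricts only the size of the noise. Set
$$\sigma_k=\sum_i\beta_k^i+\sum_{i\text{ quadratic}}(\beta_k^i)^2,\qquad \overline W_k=\sum_iW_i(\beta_k^i).$$
Both sequences are integrable, and $|\xi_k|\le\sigma_k$.

We call the smoother *$\Theta$-stable* if there is a stationary sequence of finite random variables $Z_k$ such that, almost surely,
$$|y_k-x_k|\le Z_k\qquad\text{for all } N,\ \text{all } 1\le k\le N,\ \text{and all $\Theta$-stationary } y. \tag{3.4}$$
The probability that any such point has an error above $t$ at time $k$ is then at most $\mathbb P(Z_0>t)$. This tends to zero as $t\to\infty$ and does not depend on $k$ or $N$. The case $k=N$ covers online estimation.

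The *observability index* of an observable pair $(A,C)$ is the least $\nu$ for which $C,CA,\dots,CA^{\nu-1}$ have no common nonzero null vector. We call $A$ *nondegenerate* if no ratio of two distinct nonzero eigenvalues is a root of unity. Repeated eigenvalues are allowed. Such ratios are also the known obstruction in Kalman filtering with lost measurements [10].

**Theorem 3.3.** *Let Assumption 3.2 hold, let $\gamma:=\min_i\gamma_i>0$, and let $\Theta\ge1$. The smoother (3.2) is $\Theta$-stable in each of the following cases.*

**(a)** *The blocks are arbitrary, $(A,C)$ is observable with index $\nu$, and $\Theta^2\nu\,\mathbb E\overline W_0<\gamma$.*

**(b)** *There is one process block, and $(A,C^G)$ is observable, where $C^G$ consists of the rows of the quadratic sensors.*

**(c)** *There is one process block, labeled $\mathrm p$, and $A$ is nondegenerate. Every sensor $i$ is redescending, with $(A,C^i)$ observable. In addition, one of the following holds:*

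- **(c1)** *the $w_k$ are i.i.d. with mean zero, and $(w_k,\beta_k)$ is jointly stationary and ergodic;*
- **(c2)** *$\Theta^2\,\mathbb EW_{\mathrm p}(\beta_0^{\mathrm p})<\gamma_i$ for every sensor $i$.*

*The variables $Z_k$ depend on the noise only through the bounds $\beta$ and, in case (c1), through $w$. In cases (a), (b) and (c2), constant bounds give a constant $Z_k$.*

Cases (b) and (c1) place no limit on the noise level relative to the degrees of freedom. In all cases the measurement errors may be chosen adversarially within their bounds.

## 4. Special Cases

The three named smoothers of [1] have one process block and one sensor.

**Corollary 4.1.** *Let $(A,C)$ be observable and let the pairs $(w_k,v_k)$ be i.i.d. For all degrees of freedom and all $\Theta\ge1$:*

1. *T-Robust is $\Theta$-stable if $A$ is nondegenerate, $\mathbb Ew_1=0$, $\mathbb E|w_1|^2<\infty$ and $\mathbb E|v_1|<\infty$.*
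2. *T-Trend is $\Theta$-stable if $\mathbb E|w_1|<\infty$ and $\mathbb E|v_1|^2<\infty$.*
3. *Double T is $\Theta$-stable if $A$ is nondegenerate, $\mathbb E|w_1|<\infty$, $\mathbb Ew_1=0$ and $\mathbb E|v_1|<\infty$.*

*Proof.* Extend the noise to all $k\in\mathbb Z$ and take $\beta_k^i=|\xi_k^i|$. Part 2 is case (b) of Theorem 3.3. Parts 1 and 3 are case (c1). ∎

Every matrix with nonnegative real eigenvalues is nondegenerate. This includes the spline model of [1], so Part 1 applies to that stochastic model under Gaussian or uniform contamination in any proportion.

For any other mixture of quadratic blocks and blocks (2.1), we have $\overline W_k\le|\xi_k|^2/4$ when $\beta_k^i=|\xi_k^i|$. Case (a) then gives $1$-stability for an observable system with i.i.d. noise whenever all degrees of freedom exceed $\nu\,\mathbb E|\xi_1|^2/4$.

Finally, consider T-Robust on an observable nondegenerate system with deterministic noise. By case (c2), all stationary points have uniformly bounded error if $v$ is bounded and
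$$\sup_k|w_k|<2\sqrt s. \tag{4.1}$$
Proposition 6.4 shows that this constant cannot be increased.

## 5. Global Stability and the Algorithm

Let $y$ be $\Theta$-stationary and put $e=y-x$, so that $e_0=0$ and
$$p_k-w_k=e_k-Ae_{k-1},\qquad q_k-v_k=-Ce_k. \tag{5.1}$$
The *work* of block $i$ at time $k$ is $\langle\theta_k^i\psi_i(r_k^i),\,r_k^i-\xi_k^i\rangle$.

In the proof we rename $\Theta W_i$ as $W_i$ and $\gamma_i/\Theta$ as $\gamma_i$. Then (2.2), and (2.3) for $g>0$, hold for the work, and the factors $\Theta^2$ disappear from (a) and (c2). Constants may depend on the system, the penalties, $\Theta$ and the laws of $\beta$ and $w$. They never depend on $N$ or $y$.

### 5.1. Work on an interval

We need the classical fact that weighted least squares solutions are bounded uniformly in the weights [2, 15].

**Lemma 5.1.** *For every matrix $L$ there is a constant $\chi(L)$ with the following property. For every positive diagonal matrix $\Omega$ and every vector $\xi$, the system $L^{\mathsf T}\Omega(\xi+Lu)=0$ has a solution with $|u|\le\chi(L)|\xi|$.*

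*Proof.* Keep a maximal independent set of columns and set the other unknowns to zero. The discarded equations are combinations of the remaining ones, so we may assume full column rank. By Cramer's rule and the Cauchy–Binet formula,
$$u=-\sum_S\pi_SL_S^{-1}\xi_S.$$
Here $S$ runs over the row sets for which $L_S$ is square and invertible, and $\pi$ is the probability vector proportional to $(\det L_S)^2\det\Omega_S$. Take $\chi(L)=\max_S|L_S^{-1}|$. ∎

For an integer interval $I=[a,b]\subset[1,N]$, the *interior residuals* are $p_k$ for $a<k\le b$ and $q_k$ for $a\le k\le b$. Let $U(I)$ be their total work. A *$T$-excursion* is a maximal interval on which $|e_k|>T$.

**Lemma 5.2.** *There are constants $c$ and $\chi_1\le\chi_2\le\cdots$ such that, for every $I=[a,b]$,*
$$U(I)=\langle\lambda_{b+1},Ae_b\rangle-\langle\lambda_a,e_a\rangle, \tag{5.2}$$
$$U(I)\ge-\chi_{|I|}\big(|\lambda_a|+|A||\lambda_{b+1}|\big)\sum_{k\in I}\sigma_k. \tag{5.3}$$
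*If $I$ is a $T$-excursion, then also*
$$U(I)\le c\,(1+T^2+\sigma_a+\sigma_{b+1}), \tag{5.4}$$
$$\max_{k\in I}|e_k|\le\chi_{|I|}\Big((1+|A|)T+\sum_{k=a}^{b+1}\sigma_k\Big). \tag{5.5}$$

*Proof.* By (5.1), the interior residuals have the form $r_I=\xi_I+Le_I$, where $e_I=(e_a,\dots,e_b)$ and $L$ depends only on $|I|$. Let $\Omega$ be diagonal with entries $\theta_k^i\omega_i(|r_k^i|)$, and put $f=L^{\mathsf T}\Omega r_I$. By (3.3),
$$f_k=-\lambda_a\mathbf 1_{\{k=a\}}+A^{\mathsf T}\lambda_{b+1}\mathbf 1_{\{k=b\}}.$$
Since $U(I)=\langle\Omega r_I,Le_I\rangle=\langle f,e_I\rangle$, this proves (5.2).

Let $u$ be the solution given by Lemma 5.1 for $L$, $\Omega$ and $\xi_I$. Then $f=L^{\mathsf T}\Omega L(e_I-u)$, so $\langle f,e_I-u\rangle\ge0$. Hence $U(I)\ge\langle f,u\rangle\ge-\chi(L)|f||\xi_I|$, which gives (5.3).

On an excursion we have $|e_{a-1}|\le T$, and either $b=N$ or $|e_{b+1}|\le T$. By (5.1),
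$$p_a=(w_a-Ae_{a-1})+e_a,\qquad p_{b+1}=(w_{b+1}+e_{b+1})-Ae_b\quad(\text{if } b<N). \tag{5.6}$$
Thus $-\langle\lambda_a,e_a\rangle=\langle\lambda_a,(w_a-Ae_{a-1})-p_a\rangle$. By (2.2) this is at most a constant times $1+T^2+\sigma_a$. The other term of (5.2) is bounded in the same way, and it vanishes if $b=N$. This proves (5.4).

Finally, append the rows (5.6) to the interior rows, treating the terms in parentheses as data. Equations (3.3) for $k\in I$ are then the normal equations for $e_I$. The enlarged matrix has full column rank, because the rows $p_a,\dots,p_b$ form a unit triangular matrix. The solution is therefore unique, and Lemma 5.1 gives (5.5). Only finitely many matrices occur for $|I|\le\ell$, and we let $\chi_\ell$ be the largest of their constants. ∎

By (5.4), the work of an excursion is bounded by terms at its endpoints. The next proposition shows that it also grows linearly with the length of the excursion. Below, a *noise functional* is a nonnegative sequence obtained by applying one fixed function to a sliding finite window of $\beta$, or of $(w,\beta)$ in case (c1). Such a sequence is stationary and ergodic.

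**Proposition 5.3.** *In each case of Theorem 3.3 there are constants $T,\kappa,c_*$ and a noise functional $H$ with $\mathbb EH_0<\kappa$ such that*
$$U(I)\ge\sum_{k\in I}(\kappa-H_k)-c_* \tag{5.7}$$
*for every interval $I$ on which $|e_k|>T$.*

*Proof in case (a).* Choose $g$ with $\nu\,\mathbb E\overline W_0<g<\gamma$. Choose $B$ so that
$$H_k=\overline W_k+g\mathbf 1_{\{\sigma_k>B\}}$$
has mean less than $g/\nu$, and take $R$ from (2.3) for all blocks.

Consider a window of $\nu$ consecutive times on which $\sigma_k\le B$ and all interior residual blocks have norm at most $R$. By (5.1) and observability, the error at its first time is at most a constant, which we take as $T$.

Now cut $I$ into $\lfloor|I|/\nu\rfloor$ disjoint windows and a remainder. Each window contains a time with $\sigma_k>B$ or an interior block with work at least $g$. Apply (2.2) to all other blocks. This gives (5.7) with $\kappa=g/\nu$ and $c_*=g$. ∎

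This argument charges the noise its worst possible effect at every time, so it needs the noise to be small. Sections 5.2 and 5.3 remove that restriction in the other cases.

### 5.2. Stretches with bounded process residuals

We first show that any positive proportion of the measurements determines the state. We use Szemerédi's theorem [16]: for every $\eta>0$ and $n$, and all large $\ell$, every subset of $\{0,\dots,\ell-1\}$ with at least $\eta\ell$ elements contains an arithmetic progression of $n$ distinct terms.

**Lemma 5.4.** *Let $A$ be nondegenerate, $(A,C^i)$ observable and $\eta>0$. There are $\ell$ and $c$ such that, for every $S\subset\{0,\dots,\ell-1\}$ with $|S|\ge\eta\ell$ and all vectors $u_0,\dots,u_{\ell-1}$,*
$$|u_{\ell-1}|\le c\Big(\max_{0<k<\ell}|u_k-Au_{k-1}|+\max_{k\in S}|C^iu_k|\Big).$$

*Proof.* For large $\ell$, every such $S$ contains a progression $j,j+t,\dots,j+(n-1)t$ with $j\ge n$ and $t\ge1$. Fix such an $\ell$. There are finitely many sets $S$, and both sides of the inequality are seminorms on a finite-dimensional space. It therefore suffices to show that $u_{\ell-1}=0$ whenever the right side vanishes.

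In that case $u_j$ lies in $V=\operatorname{range}A^n$, on which $A$ is invertible. Also $C^iA^{lt}u_j=0$ for $0\le l<n$, and hence for all $l\ge0$ by the Cayley–Hamilton theorem.

The map $\zeta\mapsto\zeta^t$ is injective on the spectrum of $A|_V$ and has nonzero derivative there. Hermite interpolation of its local inverses shows that $A|_V$ is a polynomial in $A^t|_V$. Thus $C^iA^lu_j=0$ for all $l$. Observability gives $u_j=0$, and so $u_{\ell-1}=0$. ∎

The order of quantifiers in the next lemma matters: only $T$ depends on $P$.

**Lemma 5.5.** *In cases (b) and (c) there are constants $g,c_1>0$ and a noise functional $D$ with $\mathbb ED_0<g$ for which the following holds. For every $P$ there is a $T$ such that*
$$U(S)\ge X(S):=\sum_{k\in S}(g-D_k)-c_1 \tag{5.8}$$
*whenever $S=[a,b]$ satisfies $|e_k|>T$ for $a\le k\le b$ and $|p_k|\le P$ for $a<k\le b$.*

*Proof. Case (b).* Let $\nu$ be the observability index of $(A,C^G)$. Take any $g>\mathbb E\overline W_0$, and choose $B$ so that $D_k=\overline W_k+\nu g\mathbf 1_{\{\sigma_k>B\}}$ has mean less than $g$. Quadratic blocks have infinite tail index, so for them (2.3) holds with $\nu g$ in place of $g$ and some $R$.

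Given $P$, observability provides a $T$ with the following property. Every window of $\nu$ consecutive times in $S$ contains a time with $\sigma_k>B$ or a quadratic sensor residual of norm greater than $R$. Counting windows as in case (a) gives (5.8) with $c_1=\nu g$.

*Case (c).* The plan is to show that almost all measurements in $S$ are rejected. The multipliers $\lambda_k$ then nearly solve the homogeneous adjoint equation. Its solution space has dimension $n$, which is too small to correlate with independent noise over a long window.

*Step 1: a functional for the process noise.* In case (c2), put $d=1$ and $Y_k=W_{\mathrm p}(\beta_k^{\mathrm p})$. Choose $g>\mathbb EY_0$ smaller than every sensor's tail index.

In case (c1), fix $g\in(0,\gamma)$. If the process block is quadratic, put $F=0$, $w'=w$ and $w''=0$. Otherwise put $F=\Theta\sup|\psi_{\mathrm p}|$ and write $w_k=w_k'+w_k''$, where $w'_k$ is a centered truncation of $w_k$ chosen so that $F\,\mathbb E|w_k''|<g/2$.

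For a window length $d$, let $\Pi$ be the orthogonal projection of $(\mathbb R^n)^d$ onto the $n$-dimensional space
$$\mathcal N=\{(u_1,\dots,u_d):u_l=A^{\mathsf T}u_{l+1}\text{ for } l<d\}.$$
With $\mathbf w_j=(w'_j,\dots,w'_{j+d-1})$, define
$$Y_j=\frac1d\Big(\tfrac14|\Pi\mathbf w_j|^2+F\sqrt d\,|\Pi\mathbf w_j|+|\mathbf w_j|+F\sum_{k=j}^{j+d-1}|w_k''|\Big).$$
The $w'_k$ are independent and centered, so
$$\mathbb E|\Pi\mathbf w_j|^2\le n\,\mathbb E|w_0'|^2,\qquad \mathbb E|\mathbf w_j|\le(d\,\mathbb E|w_0'|^2)^{1/2}.$$
We can therefore fix $d$ with $\mathbb EY_0<g$.

*Step 2: thresholds.* Put $\varepsilon=(g-\mathbb EY_0)/4$. Choose $B$ with
$$\mathbb E\big[(g+\overline W_0)\mathbf 1_{\{\sigma_0>B\}}\big]\le\varepsilon,$$
and put $c_2=2d\,(g+\sum_iW_i(B))$. Choose $\delta_0>0$ so that every $(u_1,\dots,u_d)$ with all $|u_l-A^{\mathsf T}u_{l+1}|\le\delta_0$ lies within distance $1$ of $\mathcal N$.

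Call a time $k$ *accepted* if $|q_k^i|\le R$ for some sensor $i$. The sensors are redescending, so we can choose $R$ to ensure two things at every time that is not accepted:

- $|C^{\mathsf T}\mu_k|\le\delta_0$;
- if $\sigma_k\le B$, every sensor has work at least $g$.

Let $\mathcal A$ be the set of accepted times in $S$. Let $\mathcal B$ be the set of times in $S$ at distance less than $d$ from $\mathcal A\cup\{a,b\}$. Then $|\mathcal B|\le2d(|\mathcal A|+1)$.

*Step 3: process work.* We claim that
$$\sum_{a<k\le b}\langle\lambda_k,p_k-w_k\rangle\ge-\sum_{k\in S}Y_k-\sum_{k\in\mathcal B}W_{\mathrm p}(\beta_k^{\mathrm p}). \tag{5.9}$$
In case (c2) this follows from (2.2).

In case (c1), call a window $J=[j,j+d-1]$ *clean* if it lies in $(a,b]$ and misses $\mathcal A$. On a clean window, (3.3) places $\boldsymbol\lambda=(\lambda_k)_{k\in J}$ within distance $1$ of $\mathcal N$. Hence
$$\sum_{k\in J}\langle\lambda_k,w_k\rangle\le|\boldsymbol\lambda||\Pi\mathbf w_j|+|\mathbf w_j|+F\sum_{k\in J}|w_k''|.$$
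For a quadratic process block, $\sum_J\langle\lambda_k,p_k\rangle=|\boldsymbol\lambda|^2$. For a redescending one, this sum is nonnegative and $|\boldsymbol\lambda|\le F\sqrt d$. In either case the process work on $J$ is at least $-dY_j$.

Every time lies in exactly $d$ windows, and a time of $(a,b]$ in a window that is not clean belongs to $\mathcal B$. Sum the process work over the intersections of all windows with $(a,b]$, using (2.2) on windows that are not clean. Dividing by $d$ gives (5.9).

Adding the work of the sensors, we obtain
$$U(S)\ge\sum_{k\in S}\Big(g-Y_k-(g+\overline W_k)\mathbf 1_{\{\sigma_k>B\}}\Big)-c_2(|\mathcal A|+1). \tag{5.10}$$

*Step 4: few times are accepted.* Put $\eta=\min\{1,\varepsilon/c_2\}$. Apply Lemma 5.4 with density $\eta/m$. Its proof works for all large $\ell$, so one $\ell$ serves all sensors. Choose $B'$ so that
$$G_k=\mathbf 1\Big\{\max_{|j-k|<\ell}\sigma_j>B'\Big\}$$
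has mean at most $\eta$. None of the choices so far involves $P$.

Suppose a window of $\ell$ consecutive times in $S$ has $\sigma_k\le B'$ throughout and contains at least $\eta\ell$ accepted times. Then one sensor has $|q_k^i|\le R$ at $\eta\ell/m$ or more of them. By (5.1) and Lemma 5.4, the error at the last time of the window is at most $c(P+R+2B')$. Take this number as $T$. Then no such window exists, and cutting $S$ into windows gives
$$|\mathcal A|\le\sum_{k\in S}(\eta+G_k)+\ell.$$
Substituting in (5.10) proves (5.8) with $c_1=c_2(\ell+1)$ and
$$D_k=Y_k+(g+\overline W_k)\mathbf 1_{\{\sigma_k>B\}}+c_2(\eta+G_k).$$
Finally, $\mathbb ED_0\le\mathbb EY_0+3\varepsilon<g$. ∎

### 5.3. Jumps

*Proof of Proposition 5.3 in cases (b) and (c).* Take $g,c_1,D$ from Lemma 5.5. We choose $P$ below and then take the corresponding $T$.

Let $I=[a,b]$, and call $k\in(a,b]$ a *jump* if $|p_k|>P$. Cut $I$ into segments, starting a new segment at each jump. Then $U(I)$ is the sum of $U(S)$ over the segments plus the process work at the jumps. Each segment satisfies (5.8), and there is one more segment than there are jumps. It remains to offset the loss of $c_1$ per segment.

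*Quadratic process block.* Choose $B$ so that
$$H_k=D_k+(c_1+\overline W_k)\mathbf 1_{\{\sigma_k>B\}}$$
has mean less than $g$. By (2.3), we can choose $P$ so that a jump with $\sigma_k\le B$ has work at least $c_1$. Any other jump has work at least $-\overline W_k$. Summing gives (5.7) with $\kappa=g$ and $c_*=c_1$.

*Redescending process block.* A jump may now supply much less than $c_1$. However, its multiplier is small, so (5.3) shows that a short segment between two jumps loses almost nothing.

Fix $g_0\in(0,\gamma)$ and put $\alpha=\min\{1,g_0/c_1\}$. For an integer $h\ge1$, define
$$D'_k=\max_{J\ni k,\ h\le|J|\le2h}\Big(\frac1{|J|}\sum_{j\in J}D_j+\frac{c_1}h-g\Big)_+ ,$$
where $J$ runs over intervals. Since $\mathbb ED_0<g$, the ergodic theorem in both time directions gives $D'_0\to0$ almost surely as $h\to\infty$. Moreover,
$$D_0'\le \frac{c_1}h+\frac1h\sum_{|j|<2h}D_j,$$
and the right side converges in $L^1$. By uniform integrability, $\mathbb ED_0'\to0$.

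Let $\delta=\Theta\sup_{|r|>P}|\psi_{\mathrm p}(r)|$, which tends to zero as $P\to\infty$. For large $P$, a jump at time $k$ has work at least $g_0-\delta\sigma_k$. Every segment $S$ satisfies $U(S)\ge-E(S)$, where $E(S)\ge0$ is defined as follows.

- If $|S|\ge h$, put $E(S)=\sum_SD'_k$. The bound follows from (5.8) by cutting $S$ into pieces with lengths in $[h,2h]$.
- If $|S|<h$ and $S$ is neither the first nor the last segment, put $E(S)=\chi_h(1+|A|)\delta\sum_S\sigma_k$. The bound follows from (5.3).
- Otherwise put $E(S)=\sum_S\overline W_k$. The bound follows from (2.2). At most $2h$ times lie in such segments.

Combining this bound with (5.8) gives
$$U(S)=\alpha U(S)+(1-\alpha)U(S)\ge\alpha X(S)-E(S).$$
Since $\alpha c_1\le g_0$, each jump offsets the constant lost by one segment. For any $B>0$, summation therefore gives (5.7) with $\kappa=\alpha g$, $c_*=c_1+2hB$ and
$$H_k=\alpha D_k+D_k'+\delta\big(1+\chi_h(1+|A|)\big)\sigma_k+\overline W_k\mathbf 1_{\{\overline W_k>B\}}.$$
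Choosing first $h$, and then $P$ and $B$, large enough makes $\mathbb EH_0<\alpha g$. ∎

### 5.4. Proof of Theorem 3.3

By (5.4) and (5.7), every $T$-excursion $[a,b]$ satisfies
$$\kappa(b-a+1)\le\sum_{j=a}^bH_j+c_*+c\,(1+T^2+\sigma_a+\sigma_{b+1}). \tag{5.11}$$
This inequality involves neither $y$ nor $N$. Let $\Lambda_k$ be the supremum of the lengths of the intervals in $\mathbb Z$ that contain $k$ and satisfy (5.11), with $\Lambda_k=1$ if there are none.

By the ergodic theorem, almost surely $\sigma_j=o(|j|)$, and $\sum_{j\in I}H_j=(\mathbb EH_0+o(1))|I|$ uniformly over intervals $I\ni k$ as $|I|\to\infty$. Since $\mathbb EH_0<\kappa$, it follows that $\Lambda_k<\infty$. Define
$$Z_k=T+\chi_{\Lambda_k}\Big((1+|A|)T+\sum_{|j-k|\le\Lambda_k}\sigma_j\Big).$$
This sequence is stationary and finite, and it depends on the noise only as stated in the theorem.

If $|e_k|\le T$, then (3.4) holds. Otherwise $k$ lies in an excursion of length at most $\Lambda_k$, and (5.5) gives (3.4). ∎

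### 5.5. Consequences

Under stronger assumptions, even the worst stationary point has bounded mean squared error.

**Corollary 5.6.** *In Theorem 3.3, suppose also that all process blocks are quadratic, that $A$ has spectral radius at most one, and that the pairs $(w_k,\beta_k)$ are i.i.d. with all moments finite. Then $Z_k$ can be chosen with all moments finite.*

*Proof.* On an excursion $I=[a,b]$, put $u_a=e_a$ and $u_k=e_k-Ae_{k-1}$ for $k>a$. Since $\lambda_k=p_k$, identity (5.2) says that $\sum_I\langle p_k,u_k\rangle$ plus the sensor work equals $\langle\lambda_{b+1},Ae_b\rangle$.

Use $2\langle p_k,u_k\rangle\ge|u_k|^2-|p_k-u_k|^2$, inequality (2.2), and the endpoint estimate from Lemma 5.2. This gives
$$\sum_I|u_k|^2\le c\Big(1+T^2+\sum_{k=a}^{b+1}\sigma_k\Big).$$
We have $e_k=\sum_{j=a}^kA^{k-j}u_j$ and $|A^j|\le c(1+j)^{n-1}$. Hence we may take
$$Z_k=T+c\,\Lambda_k^{\,n}\Big(1+T^2+\sum_{|j-k|\le\Lambda_k}\sigma_j\Big)^{1/2}.$$

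The functional $H$ is finitely dependent and has all moments. By the Marcinkiewicz–Zygmund and Markov inequalities, a given interval of length $l$ satisfies (5.11) with probability $O(l^{-t})$ for every $t$. There are $l$ such intervals containing $k$, so $\Lambda_k$ has all moments. Summing over the values of $\Lambda_k$ and applying the Cauchy–Schwarz inequality gives the same for $Z_k$. ∎

Now suppose that every block is quadratic or of the form (2.1), and let $s$ be the smallest of the degrees of freedom. For the three named smoothers, the following iteration is the Gauss–Newton method of [1] with exact subproblem solves and full steps.

**Algorithm 5.7.** The inputs are any sequence $y^0$ and a tolerance $\varepsilon\in(0,s/2)$. Start with $y=y^0$.

1. Set $\omega_k^i=\omega_i(|r_k^i(y)|)$.
2. Let $y^+$ minimize $\sum_{k,i}\omega_k^i|r_k^i(\cdot)|^2$. This takes one block tridiagonal solve.
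3. Set $\Delta=\frac12\sum_{k,i}\omega_k^i|r_k^i(y^+)-r_k^i(y)|^2$. If $\Delta\le\varepsilon$, return $y^+$. Otherwise replace $y$ by $y^+$ and go to Step 1.

**Corollary 5.8.** *Algorithm 5.7 terminates, and its output is $\Theta$-stationary with $\Theta=(1-\sqrt{2\varepsilon/s})^{-2}$. Under the hypotheses of Theorem 3.3 for this $\Theta$, and in particular those of Corollary 4.1, the output satisfies (3.4) for every $y^0$.*

*Proof.* Concavity of the logarithm gives $K(y^+)\le K(y)-\Delta$. Since $K\ge0$, the algorithm terminates.

At the last step, consider a block with $s_i$ degrees of freedom, old residual $r$ and new residual $r^+$. The stopping rule gives
$$|r^+-r|\le\tau\sqrt{s_i+|r|^2},\qquad \tau=\sqrt{2\varepsilon/s}<1.$$
The function $r\mapsto\sqrt{s_i+|r|^2}$ is $1$-Lipschitz. Therefore
$$\theta:=\frac{\omega_i(|r|)}{\omega_i(|r^+|)}\in[(1-\tau)^2,(1+\tau)^2]\subset[1/\Theta,\Theta].$$
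The normal equations of Step 2 are (3.3) at $y^+$ with these factors. ∎

## 6. Examples of Divergence

### 6.1. Slower penalties and heavier noise

In this subsection the process penalty is quadratic. The measurement penalty $\rho$ may be any even $C^1$ function on $\mathbb R$ that is nondecreasing on $[0,\infty)$, with $\rho(0)=0<\rho(1)$ and $\rho'(t)\to0$ as $t\to\infty$. This includes Student's t, Tukey's biweight, and the Welsch and Geman–McClure penalties. Put
$$\Gamma(t)=\sup_{u\ge t}u\rho'(u).$$

**Theorem 6.1.** *Let $n=m=1$, $A=2$, $C=1$ and $x_0=0$. Let the $w_k$ be i.i.d. standard Gaussian. Let the $v_k$ be i.i.d., independent of $w$, with unbounded support and $\mathbb E\ln(1+|v_1|)<\infty$. Suppose that either*

*(i) $\rho$ is bounded, or*

*(ii) $\rho$ is unbounded and $\mathbb E\big[|v_1|/\Gamma(|v_1|)\big]=\infty$.*

*Then for every $M_0$, the probability that $K$ has a local minimizer with $|y_N-x_N|\ge M_0$ tends to one as $N\to\infty$.*

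*Proof.* We construct a local minimizer that passes near one outlier and then nearly follows the free dynamics. We may enlarge $M_0$ as needed. Put $F=\sup|\rho'|$ and $c=\frac13\min\{\rho(1),\frac12\}$.

*A trapping region.* Fix $j<N$ and use the coordinates $y_1,\dots,y_j$ and $\mathbf p=(p_{j+1},\dots,p_N)$. Minimizing $K$ over $y_1,\dots,y_{j-1}$ leaves
$$V(y_j)+\rho(z_j-y_j)+\tfrac12|\mathbf p|^2+G(y_j,\mathbf p).$$
Here $V$ is the minimum of $\frac12\sum_{k\le j}p_k^2+\sum_{k<j}\rho(q_k)$, and $G=\sum_{k>j}\rho(q_k)$.

Let $\mathcal R=\{|y_j-z_j|\le1,\ |\mathbf p|\le1\}$. The two middle terms vanish at the center of $\mathcal R$, and their sum is at least $3c$ on its boundary. Suppose that $V$ and $G$ are continuous and each oscillates by at most $c$ on $\mathcal R$. Then the minimum over $\mathcal R$ is attained in the interior, and it yields a local minimizer of $K$.

Fix $\delta>0$ and an integer $t\ge1$ with $2^{-t}(F+1)\le c/4$. Call $j$ *quiet* if
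$$\max_{j-t\le k\le j}|w_k|\le B,\qquad\max_{j-t\le k<j}|v_k|\le B,\qquad\sum_{i\ge1}2^{-i}(|w_{j+i}|+|v_{j+i}|)\le B.$$
This event is independent of $v_j$. By the logarithmic moment assumption, it has probability at least $1-\delta$ for large $B$. Fix such a $B$, and let $j$ be quiet with $M=|v_j|\ge M_0\ge4(B+2)$.

*The future.* On $\mathcal R$, the recursion $e_k=2e_{k-1}+p_k-w_k$ gives
$$-q_{j+i}=2^i(v_j+n_i+\tau_i),\qquad |n_i|\le B,\quad|\tau_i|\le2,$$
where $n_i$ depends only on the noise. Thus $|q_{j+i}|$ ranges over an interval of length at most $4\cdot2^i$ inside $2^i[3M/4,5M/4]$. These intervals are disjoint and lie above $M$. Consequently
$$\operatorname{osc}_{\mathcal R}G\le\min\Big\{\rho(\infty)-\rho(M),\ \frac{6(N-j)\Gamma(M)}M\Big\}. \tag{6.1}$$
The same recursion gives $|e_N|\ge2^{N-j}\cdot3M/4\ge M_0$ on $\mathcal R$.

*The past.* Every minimizer in the definition of $V(y_j)$ satisfies
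$$p_{k+1}=\tfrac12\big(p_k-\rho'(q_k)\big)\qquad(k<j).$$
Hence $|p_k-2^{1-k}p_1|\le F$. Since $2^{-j}y_j=\sum_{k\le j}2^{-k}p_k$, for $|y_j-z_j|\le1$ we get
$$|p_1|\le2\Big(F+\sum_{k\ge1}2^{-k}|w_k|+2^{-j}(|v_j|+1)\Big).$$
It follows that for each fixed $l_1$, with probability tending to one, all these minimizers satisfy $|p_k|\le F+1$ whenever $N-l_1\le j<N$ and $j-t\le k\le j$.

On this event, the backward recursion $e_{k-1}=(e_k-p_k+w_k)/2$ gives
$$|q_{j-i}|\ge2^{-t}(M-1)-(F+1+2B)\qquad(1\le i\le t).$$
For large $M_0$ we therefore have $|\rho'(q_{j-i})|\le c/4$ for these $i$, and so
$$|p_j|\le2^{-t}(F+1)+c/4\le c/2.$$
Moving only $y_j$ shows that $V(u')\le V(u)+\frac c2|u'-u|+\frac12|u'-u|^2$ for $u,u'\in[z_j-1,z_j+1]$. By subdivision, $V$ is $(c/2)$-Lipschitz on that interval. Its oscillation is at most $c$.

*Finding the outlier.* For $l\ge1$, let $\mathcal E_l$ be the event that $M=|v_{N-l}|\ge M_0$ and, in case (ii), also $M/\Gamma(M)\ge6l/c$. If $\mathcal E_l$ occurs and $N-l$ is quiet, then (6.1) is at most $c$, provided $M_0$ is large.

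The probability of $\mathcal E_l$ does not depend on $N$, and these probabilities have infinite sum. In case (i) this follows from the unbounded support. In case (ii) it follows from the infinite expectation.

Let $Q$ count the independent events $\mathcal E_1,\dots,\mathcal E_{l_1}$ that occur. Choose $l_1$ so that $\mathbb P(Q\le\mathbb EQ/2)\le\delta$. Let $Q'$ count those that occur at a time that is not quiet. Then $\mathbb EQ'\le\delta\,\mathbb EQ$, so $\mathbb P(Q'\ge\mathbb EQ/2)\le2\delta$. The required local minimizer therefore exists with probability at least $1-3\delta-o(1)$. Since $\delta$ is arbitrary, the theorem follows. ∎

**Corollary 6.2.** *Consider the system of Theorem 6.1, with i.i.d. measurement noise that is independent of $w$ and has a finite logarithmic moment.*

1. *T-Robust is $1$-stable if and only if $\mathbb E|v_1|<\infty$.*
2. *If $t\rho'(t)\to0$, then $1$-stability fails for some symmetric integrable measurement noise.*
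3. *If $\rho$ is bounded, then $1$-stability fails for Gaussian measurement noise.*

*In each case of failure, local minimizers diverge.*

*Proof.* For (2.1) we have $\Gamma\equiv s$, so Part 1 follows from Corollary 4.1 and Theorem 6.1(ii). Part 3 is Theorem 6.1(i), which also gives Part 2 for bounded $\rho$.

For unbounded $\rho$, choose $1\le t_i\uparrow\infty$ with $\Gamma(t_i)\le2^{-i}$. Give the points $\pm t_i$ masses proportional to $2^{-i}/t_i$. This law is integrable and satisfies (ii). ∎

Part 1 parallels Reeds' result that the Cauchy location likelihood retains false maxima in large samples [12].

### 6.2. Hard rejection in the spline model

Divergence does not require explosive dynamics. The spline model of [1] has state (velocity, position) and sampling interval $\Delta t>0$, with
$$A=\begin{pmatrix}1&0\\ \Delta t&1\end{pmatrix},\qquad C=(0\ \ 1),\qquad \operatorname{Cov}(w_k)=\begin{pmatrix}\Delta t&\Delta t^2/2\\ \Delta t^2/2&\Delta t^3/3\end{pmatrix}.$$

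**Proposition 6.3.** *In this model, let $x_0=0$, and let $w$ and $v$ be independent centered Gaussian white noise sequences. Use the Gaussian process penalty and a measurement penalty that is constant outside $[-R,R]$. With positive probability, the zero sequence is a strict local minimizer for all $N$. Its error $|x_N|$ tends to infinity in probability.*

*Proof.* It suffices that $|z_k|>R$ for all $k$. Given $w_1$, the variable $z_k$ is Gaussian with variance at least $ck^3$ for $k\ge2$. Hence $\mathbb P(|z_k|\le R\mid w_1)\le c'k^{-3/2}$.

For each $k$, this conditional probability tends to zero as both coordinates of $w_1$ tend to $+\infty$. By dominated convergence, its sum over $k$ is below $1/2$ on a set of $w_1$ of positive probability. The last assertion follows from the growth of the variance of $x_N$. ∎

With the Student's t penalty, Corollary 5.6 bounds every moment of the error of the worst stationary point in the same model, uniformly in $k$ and $N$.

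### 6.3. A turning target

**Proposition 6.4.** *Consider T-Robust with $n=m=2$, $A=C=I$ and $v\equiv0$. For every $\bar w>2\sqrt s$ and every $M$, there are a horizon and disturbances with $|w_k|\le\bar w$ for which some stationary point has an error of at least $M$.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. It suffices to construct sequences with
$$e_0=0,\qquad\lambda_{k+1}-\lambda_k=\psi(e_k),\qquad\lambda_{N+1}=0.$$
Indeed, if we define $w_k=\lambda_k-(e_k-e_{k-1})$, then $x+e$ is stationary.

Take $R_0=0,R_1,\dots,R_J=0$, rising to $M$ and returning to zero in steps of size at most $\delta$. Define $\alpha_k\in[0,\pi/2)$ and $\phi_k$ by
$$\sin\alpha_k=\frac{\sqrt s\,R_k}{2(s+R_k^2)},\qquad\phi_0=0,\qquad\phi_{k+1}=\phi_k+2\alpha_k.$$
Put $\lambda_k=\sqrt s\exp(\mathrm i\phi_k)$ and $e_k=\mathrm iR_k\exp(\mathrm i(\phi_k+\alpha_k))$. Then $\lambda_{k+1}-\lambda_k=\psi(e_k)$, and for $1\le k\le J$,
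$$\exp(-\mathrm i\phi_k)\,w_k=\sqrt s+R_k\sin\alpha_k+R_{k-1}\sin\alpha_{k-1}-\mathrm i\,(R_k\cos\alpha_k-R_{k-1}\cos\alpha_{k-1}).$$
The real part lies in $[\sqrt s,2\sqrt s]$ and the imaginary part is $O(\delta)$. So $|w_k|\le\bar w$ for small $\delta$.

To meet the terminal condition, append $J'$ steps with $e_k=e_*$, where $\psi(e_*)=-\lambda_{J+1}/J'$. For large $J'$ this equation has a solution with $|e_*|\le\sqrt s$. On these steps $|\lambda_k|\le\sqrt s$ and $|w_k|\le2\sqrt s$. With $N=J+J'$ we have $\lambda_{N+1}=0$. ∎

Thus (4.1) is sharp. For $\Theta=1$, the constants in conditions (a) and (c2) cannot be improved in general. The example also shows that the assumption on $w$ in (c1) cannot be replaced by boundedness.

## 7. Discussion and Conclusions

Under the conditions of Theorem 3.3, the nonconvexity of a Student's t smoother cannot cause divergence. One bound covers all stationary points, horizons and starting points, so the Gauss–Newton iteration needs no preliminary convex fit to remain stable.

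The results also give a reason to choose Student's t among redescending penalties. Its influence decays like $1/r$. By Corollary 6.2, influence of order $o(1/r)$ allows divergent local minimizers under integrable noise.

The theorem concerns stability and does not assert that stationary points are unique or statistically optimal. Its constants are not explicit. The bound depends on the size of the outliers, and the construction in Theorem 6.1 shows that some such dependence is unavoidable for the worst local minimizer. A good starting point may therefore still improve accuracy.

We have not treated nonlinear or time-varying models. Degenerate process matrices and general mixtures of blocks are covered only when case (a) or (b) applies.
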